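# FCFS Is Throughput-Optimal for Disaggregated Agentic LLM Serving With a Batch Cap, and Can Lose up to a Factor of Three Without One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disaggregated large language model (LLM) services are provisioned by checking that the prefill pool, the key-value (KV) cache link and the decode pool each have load below one. Agentic sessions feed completed calls back into this pipeline, and first-come first-served (FCFS) networks with feedback can be unstable even when every load is below one. We determine when the stage-wise test is valid, assuming that the work of a call does not depend on congestion and that decode iteration time is affine in the KV cache of the batch. A session is an arbitrary random acyclic graph of calls, with tool delays and dependent lengths. With any finite cap on the decode batch, we prove that FCFS is rate stable if and only if no load exceeds one, for every stationary ergodic input of finite mean size. If session depth is bounded and all loads are below one, latency is also stochastically bounded. The proof rests on a maximum principle for cyclic FCFS pipelines with any number of stages. For Poisson sessions with bounded depth, finite moments and nondegenerate covariance, we obtain the joint steady-state law of the stage latencies in heavy traffic. Finally, we show that the cap is essential. Without it, rate stability is guaranteed when the three loads *sum* to at most one, and every load vector in $(0,1)^3$ with a larger sum has an unstable workload.

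## I. Introduction

Large LLM services increasingly run prefill and decode on separate pools, joined by a link that carries the KV cache [2], [3]. Operators must size these three resources to sustain a request rate under service level objectives (SLOs). The SARA framework of Liu, Yu, Gao and Zhang [1] does so analytically. It feeds each stage with Poisson requests, imposes one load condition per stage, and adds capacity to meet latency quantiles.

Agentic traffic does not consist of independent requests. An agent issues a call, waits for the answer, runs tools and issues further calls, possibly in parallel. The output of decode therefore drives the input of prefill. Successive calls also differ sharply: reading a document loads prefill, short tool turns on a long context load the link, and a long answer loads decode.

The pipeline is thus a multiclass FCFS network with feedback. In such networks, congestion can move from stage to stage and starve each in turn, so that the backlog diverges although all loads are below one [11], [12]. It is therefore unclear whether the stage-wise load conditions give the capacity of an agentic service, and what should replace the Poisson latency formulas. This paper answers both questions.

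### A. Related Work

Provisioning models for disaggregated serving take the sustainable rate to be that of the slowest stage [1], [5]. Stability under KV memory limits is studied in [6]. The closest work on agents is by Dai, Deng, Li and Peng [7]. They prove that work-conserving schedulers are throughput-optimal for one LLM server and for acyclic and fork-join routing among servers, and they give an unstable example with cyclic routing. Under disaggregation, every session with two dependent calls already has a cyclic route. Agent services can also collapse because congestion causes prefix-cache misses [8]. That mechanism increases the work per call and is outside our model.

In queueing theory, instability at subcritical load was found for priority rules in [9], [10], and for FCFS by Bramson [11] and Seidman [12]. Our counterexample borrows Bramson's device of using many quick visits to imitate low priority. Positive results mostly use fluid limits [13]. The main one is Bramson's theorem for Kelly-type networks [14], in which all visits to a station have the same mean service time. Agentic sessions violate this assumption. Chen and Zhang [15] give further sufficient conditions, and Winograd and Kumar [16] treat special topologies under deterministic burstiness constraints. We claim no priority for fixed-route, single-server cases that those criteria may cover.

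Heavy-traffic limits under FCFS are known for one station with feedback [17], feedforward networks [18], Kelly-type networks [19], [20], and networks meeting certain algebraic conditions [21]. They can fail in general [22]. We follow the state space collapse approach of [19], [20] and the passage to steady state of [23]. The new ingredient is a maximum principle that yields both stability and collapse with no relation between the service times of different visits.

### B. Contributions

- **Capacity (Theorem 1).** With a finite batch cap, the stage-wise load conditions are exact for rate stability, for all stationary ergodic session streams of finite mean size. With bounded depth and loads below one, latency is tight. In particular, FCFS is stable at subcritical load on every re-entrant line that repeats the route $1,\dots,J$, whatever its positive visit-dependent service times.
- **Latency (Theorem 2).** For Poisson sessions with bounded depth, finite moments and nondegenerate covariance, we identify the steady-state heavy-traffic law for any set of bottlenecks. With one bottleneck it is an explicit exponential. Its mean can exceed that predicted by independent Poisson calls by an arbitrarily large factor.
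- **The role of the cap (Theorem 3).** Without a cap, the set of subcritical load vectors that are rate stable for all workloads shrinks from a cube to a simplex. The unstable workload consists of ordinary conversations with growing context.

*Notations:* For a vector $q\ge0$, $|q|$ is the sum of its entries. We write $df$ for the Stieltjes measure of $f$, $f^n$ for its $n$-th iterate, and $f_*\mu$ for the image of a measure $\mu$.

## II. Preliminaries

### A. Calls and Sessions

An LLM *call* passes through prefill, KV cache transfer and decode. Decode uses continuous batching [4]: each iteration produces one token for every call in the batch, and calls join or leave between iterations. A *session* is a finite directed acyclic graph of calls. A call is released to the first stage once all its predecessors have left the last stage and its own tool delay has then elapsed. For a call without predecessors, the delay starts when the session arrives.

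The *depth* of a call is the number of edges in the longest path ending at it. The *height* $D$ of a session is one plus its largest depth.

### B. Reflecting Brownian Motion

Let $X$ be a Brownian motion with drift $\beta$ and positive definite covariance. A semimartingale reflecting Brownian motion (SRBM) with reflection matrix $\mathbf R$ is a continuous process $W=X+\mathbf RI\ge0$ in which each $I_j$ is continuous, nondecreasing from zero, and increases only when $W_j=0$. In addition, $X(t)-X(0)-\beta t$ is a martingale for the joint filtration.

Suppose that all principal minors of $\mathbf R$ are positive, so that $\mathbf R$ is completely-$\mathcal S$. Then the SRBM exists and is unique in law [24], and the following two results hold.

**(P1)** [25, Thm. 4.1]. Let $W^\varepsilon=X^\varepsilon+\mathbf RI^\varepsilon$, where $X^\varepsilon\Rightarrow X$ and $I^\varepsilon$ is nondecreasing from zero. Suppose that, up to errors in $W^\varepsilon$ that vanish locally uniformly in probability, $W^\varepsilon\ge0$ and $I_j^\varepsilon$ increases only when $W_j^\varepsilon=0$. Then the triples are tight with continuous limits, and every limit with the martingale property is an SRBM.

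**(P2)** [26, Thm. 2.6]. If every solution of the same reflection problem with $X(t)=x+\beta t$, $x\ge0$, tends to the origin, then the SRBM has a unique stationary law.

## III. System Model

There are $J$ stages in series. Stage $j$ admits calls in FCFS order and serves at most $N_j$ at a time. Ties are broken arbitrarily unless stated otherwise. Each stage is of one of the two kinds below. The architecture of [1] has $J=3$ and $(N_1,N_2,N_3)=(k_{\rm p},1,N_{\rm bat})$.

### A. Prefill and Transfer Stages

A *parallel stage* has $N_j$ identical servers. The *work* $s_{c,j}>0$ of call $c$ is its service time divided by $N_j$.

### B. Decode Stage

A *batching stage* runs iterations back to back while it is nonempty. Before each iteration it admits waiting calls until the batch holds $N_j$. Call $c$ needs $L_{\rm o}(c)\ge1$ tokens, and its $l$-th token has cost $x_{c,l}\ge0$. An iteration lasts $\omega>0$ plus the costs of its tokens. In the memory-bound model of [1], $\omega$ is the time to read the weights and $x_{c,l}$ is proportional to the current context length. Define

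$$s_{c,j}=\sum_{l=1}^{L_{\rm o}(c)}\Big(\frac{\omega}{N_j}+x_{c,l}\Big).\tag{1}$$

We regard the work of an iteration as removed at a constant rate. Both kinds of stage then remove work at rate at most one, and at rate exactly one when all $N_j$ places are occupied.

### C. Session Stream

Sessions form a stationary ergodic marked point process of rate $\lambda$. The graph, works and tool delays of a session may be arbitrarily dependent, but they do not depend on the state of the queues. The scheduler need not know them.

The *size* $Y$ of a session is the sum of its number of calls, its tool delays and all its works. We assume $\mathbb E[Y]<\infty$. Let $V_j$ be its total work at stage $j$, and put

$$\rho_{n,j}=\lambda\,\mathbb E\Big[\sum_{c\text{ of depth }n}s_{c,j}\Big],\qquad \rho_j=\sum_n\rho_{n,j}=\lambda\mathbb E[V_j],\qquad \nu_j=\frac1{\rho_j}\sum_n n\rho_{n,j}.$$

Thus $\rho_j$ is the load and $\nu_j$ is the work-weighted mean depth. Let $d\le\infty$ be the essential supremum of $D$. Then $\rho_{n,j}>0$ for all $n<d$.

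### D. Metrics and Problem Formulation

We track three right-continuous processes.

- $Q_j(t)$ is the unfinished stage-$j$ work of the calls currently at stage $j$.
- $Z_j(t)$ is the unfinished stage-$j$ work of all sessions present, including their unreleased calls.
- $G(t)$ is the age of the oldest unfinished session, or zero if there is none.

The system is *rate stable* if, started empty, $Z_j(t)/t\to0$ almost surely for all $j$. We ask when it is rate stable, when $G$ is tight, and what the latency law is near capacity.

## IV. Analysis

All $N_j$ are finite in Sections IV-A to IV-D.

### A. Fluid Limits

Consider a sequence of runs of the system, each started empty at some time. Each run has a *centre*, no earlier than its start, and a *unit* $r$, with $r\to\infty$. We measure time from the centre, and measure time and work in units of $r$. Processing times may be multiplied by stage-dependent factors tending to one. Passing to a subsequence, we assume that the rescaled start converges to some $t_0\in[-\infty,0]$.

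The sequence is *regular* if the following hold.

**(R1)** For all $s<t$ and all $f$ in the countable family $\mathcal F$ of Appendix A, the sum of $f$ over the sessions of the stream in $(s,t]$, divided by $r$, tends to $\lambda(t-s)\mathbb E[f]$. Each $f\in\mathcal F$ satisfies $0\le f\le Y$.

**(R2)** Either $t_0>-\infty$, or $d<\infty$ and some constant $C$ satisfies $\limsup\sup_{[-L,0]}G\le C$ for every $L$.

Let $A_j$ be the cumulative work reaching stage $j$, normalized by $A_j(0)=0$.

**Lemma 1.** *Along a subsequence of any regular sequence, $Q_j$ and $A_j$ converge locally uniformly to continuous functions. For the limits, put $\varphi_j(t)=t+Q_j(t)$, $\Phi_0={\rm id}$, $\Phi_j=\varphi_j\circ\Phi_{j-1}$ and $\Phi=\Phi_J$. Then:*

*(i) $d\varphi_j\ge dA_j$, with equality on $\{Q_j>0\}$. If stage $j$ works below unit rate at times tending to $t$, then $Q_j(t)=0$.*

*(ii) For fixed $n$, a depth-$n$ call of a session arriving at time $a$ reaches stage $j$ at $\Phi_{j-1}(\Phi^n(a))+o(1)$ and leaves it at $\Phi_j(\Phi^n(a))+o(1)$, locally uniformly in $a$.*

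*(iii) $dA_j=\sum_n\rho_{n,j}\,(\Phi_{j-1}\circ\Phi^n)_*{\rm Leb}_{(t_0,\infty)}$.*

The proof is in Appendix A. Finite caps enter here: they make overtaking negligible, so that all calls circulate in a common order.

### B. A Maximum Principle

Think of $\Phi$ as one round of the pipeline, and follow a thin slice of circulating calls. After a round, the width of the slice in time is set by the *last* stage at which it waited. It equals the work of the slice at that one stage. Hence widths are governed by $\max_j\rho_j$, although delays add over stages.

**Proposition 1.** *Suppose that $\rho_j\le1$ for all $j$. Then the limits $Q_j$ in Lemma 1 are constants $q_j$, and $q_j=0$ if $\rho_j<1$ or $t_0>-\infty$. Locally uniformly,*

$$Z_j\to\rho_j\big(\nu_j|q|+q_1+\dots+q_j\big),\qquad\text{and}\qquad G\to d\,|q|\ \text{ if }d<\infty,\tag{2}$$

*where the first limit is zero when $q=0$.*

*Proof.* **Step 1: measuring time in rounds.** By Lemma 1(i) and (iii),

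$$\Phi_j(a')-\Phi_j(a)\ge\rho_{0,j}(a'-a)\qquad(t_0<a<a').$$

So each $\Phi_j$ is strictly increasing on $(t_0,\infty)$. If $t_0$ is finite, then $Q=0$ on $(-\infty,t_0]$. Otherwise (R2) and Lemma 1(ii) give $\Phi(a)-a\le C$ for $a<-C$.

If $\Phi={\rm id}$, then $Q\equiv0$. Suppose instead that $(\alpha,\alpha')$ is a component of $\{t:\Phi(t)>t\}$. The map $\Phi$ is a homeomorphism of this interval without fixed points. Hence there is an increasing homeomorphism $T:\mathbb R\to(\alpha,\alpha')$ with $T(x+1)=\Phi(T(x))$. Put

$$T_j=\Phi_j\circ T,\qquad w_j=T_j-T_{j-1}=Q_j\circ T_{j-1},\qquad S(x)=T(x+1)-T(x)=\sum_jw_j(x)>0.$$

Let $F_j=A_j\circ T_{j-1}$. Since $T_{j-1}(x)=\Phi_{j-1}(\Phi^n(T(x-n)))$, Lemma 1(iii) gives

$$dF_j(x)=\sum_n\rho_{n,j}\,dT(x-n).$$

Moreover,

$$dT_j\ge dF_j,\qquad dT_j=dF_j\ \text{ on }\{w_j>0\},\qquad dT_j=dT_{j-1}\ \text{ on }\{w_j=0\}.\tag{3}$$

The first two relations are Lemma 1(i). The third holds because, by the coarea formula, the Stieltjes measure of a continuous function of locally bounded variation vanishes on each level set.

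Let $j(x)$ be the largest $j$ with $w_j(x)>0$. By (3), $dT(x+1)=dT_J(x)=dF_{j(x)}(x)$. Choose a finite measure $\mu$ on $[0,1)$ that dominates $dT(k+\cdot)$ for all $k\in\mathbb Z$, and let $\tau_k\ge0$ be the densities. For $\mu$-almost every $y$,

$$\tau_{k+1}(y)=\sum_n\rho_{n,j(k+y)}\,\tau_{k-n}(y),\qquad k\in\mathbb Z.\tag{4}$$

Whichever stage appears in (4), its coefficients sum to at most one.

**Step 2: congestion cannot begin at a finite time.** Suppose that $\alpha>-\infty$. Then $\sum_{k<0}\int\tau_k\,d\mu=T(0)-\alpha<\infty$, so $\sup_{i\le k}\tau_i\to0$ almost everywhere as $k\to-\infty$. By (4), this supremum does not depend on $k$. Thus $\tau\equiv0$, which contradicts $S>0$. Hence $\alpha=t_0=-\infty$, and so $d<\infty$.

**Step 3: finite variation.** Put $H_k=\max_{0\le n<d}\tau_{k-n}$. By (4), $H_k$ is nonincreasing in $k$. Its limits $H_{\pm\infty}$ are integrable, because $\int H_k\,d\mu\le Cd$ for very negative $k$.

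Let $\kappa=\min_{n<d,\,j}\rho_{n,j}>0$. In (4), each of $\tau_{k+2},\dots,\tau_{k+d}$ gives weight at least $\kappa$ to $\tau_{k+1}$. Therefore

$$0\le\kappa(H_k-\tau_{k+1})\le H_k-H_{k+d}.$$

It follows that $\tau_k\to H_{\pm\infty}$ as $k\to\pm\infty$, and that

$$\sum_k|\tau_{k+1}-\tau_k|\le(1+2d/\kappa)(H_{-\infty}-H_{+\infty}).\tag{5}$$

Consequently $dS$ and $e_j:=dF_j-\rho_j\,dT$ are finite signed measures on $\mathbb R$, and $S(\pm\infty)=\int H_{\pm\infty}\,d\mu$. By (3),

$$dw_j=\mathbf 1\{w_j>0\}\Big(-(1-\rho_j)\,dT+e_j-\sum_{l<j}dw_l\Big).\tag{6}$$

Each $w_j\le S$ is bounded. Induction on $j$ in (6) therefore shows that $(1-\rho_j)\mathbf 1\{w_j>0\}\,dT$ and $dw_j$ are finite measures. So the limits $w_j(\pm\infty)$ exist. They vanish when $\rho_j<1$: a positive limit would keep $S$ away from zero at that end, and would give $\{w_j>0\}$ infinite $dT$-mass.

**Step 4: rigidity.** If all $\rho_j<1$, then $S(-\infty)=0$. Thus $H_{-\infty}=0$ and $\tau\equiv0$, which is impossible. So let $j$ be the last stage with $\rho_j=1$. By (3), the function

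$$\zeta(x)=\sum_n\rho_{n,j}\big(T_j(x)-T(x-n)\big)$$

is nondecreasing. The later stages have $w_l(\pm\infty)=0$, so $\zeta(\pm\infty)=(1+\nu_j)S(\pm\infty)$. Hence $S(+\infty)\ge S(-\infty)$, which forces $H_{+\infty}=H_{-\infty}$ almost everywhere.

By (5), $S$ is constant and all $e_l$ vanish. Induction in (6) now shows that $w_l$ is constant if $\rho_l=1$. If $\rho_l<1$, then $w_l$ is nonincreasing from $w_l(-\infty)=0$, and so it vanishes. Since $S$ is a positive constant, every $T_l$ maps onto $\mathbb R$. Thus $Q$ is constant as claimed.

In every case, Lemma 1(ii) now says that a depth-$n$ call leaves stage $j$ at time $a+n|q|+q_1+\dots+q_j+o(1)$. With (R1) this gives (2). When $d=\infty$, we also use that $\sum_{n>n_0}\rho_{n,j}\to0$ as $n_0\to\infty$. ∎

### C. Capacity

**Theorem 1.** *Let all caps be finite, and let the session stream be stationary and ergodic with $\mathbb E[Y]<\infty$.*

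*(a) FCFS is rate stable if and only if $\max_j\rho_j\le1$. If $\max_j\rho_j>1$, no scheduler with the same caps is rate stable.*

*(b) If $d<\infty$ and $\max_j\rho_j<1$, then $\{G(t)\}_{t\ge0}$ is tight for the system started empty.*

*(c) If, in addition to (b), arrivals are Poisson with i.i.d. sessions, then the system empties in cycles of finite mean and converges in total variation to a steady state.*

*Proof.* (a) No stage removes work faster than rate one, so $\liminf Z_j(t)/t\ge\rho_j-1$ under any scheduler. Conversely, start and centre the runs at time zero. By the ergodic theorem, almost surely every sequence of units $r\to\infty$ is regular, with $t_0=0$. Proposition 1 gives $Z_j(r)/r\to0$ along a subsequence of any such sequence, and hence as $r\to\infty$.

(b) Following Loynes [27], let $G^u$ refer to the run started at time $-u$. By stationarity, it suffices to show that $\sup_uG^u(0)<\infty$ almost surely.

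By the ergodic theorem, there are finite random $K_i\ge i$ with the following property. For all $v\ge K_i$, all intervals in $[-v,v]$ and the first $i$ functions in $\mathcal F$, the sum over the interval is within $v/i^2$ of its mean.

Suppose that the supremum is infinite. For each $i$, take a run with $G(0)>K_i$. Centre it at the first time $t_i\le0$ at which $G(t)\ge K_i+|t|/i$, and use the unit $r_i=K_i+|t_i|/i$. Since $|t_i|\le ir_i$, (R1) holds. Since $G$ has no upward jumps, after rescaling we have $G(0)=1$ and $G\le1+L/i$ on $[-L,0]$. So (R2) holds. Proposition 1 gives $G(0)\to0$ along a subsequence, a contradiction.

(c) By (b), there is a $K$ such that, at every time, the sessions present have total size at most $K$ with probability at least $1/2$. A nonempty stage works at rate at least $1/N_j$. So, if no further session arrives, the system empties within time $K\max_jN_j$. The probability of being empty therefore stays bounded away from zero. The renewal theorem then forces the cycles between emptying times to have finite mean. Each cycle contains an exponential idle period, so convergence holds in total variation [28, Ch. VI]. ∎

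### D. Latency in Heavy Traffic

Fix a system with $\max_j\rho_j=1$, and let $\mathcal B=\{j:\rho_j=1\}$ be its set of bottlenecks. In system $\varepsilon$, multiply all processing times at each stage $j\in\mathcal B$ by $1-\theta_j\varepsilon$, where $\theta_j>0$. For $j,l\in\mathcal B$, define

$$\mathbf M[j,l]=\nu_j+\mathbf 1\{l\le j\},\qquad \boldsymbol\Gamma[j,l]=\lambda\,\mathbb E[V_jV_l].$$

Every principal submatrix of $\mathbf M$ has the form $\mathbf L+\nu\mathbf 1^T$, where $\mathbf L$ is the lower triangular matrix of ones. Its determinant is $1+\mathbf 1^T\mathbf L^{-1}\nu$, which equals one plus the last entry of $\nu$. Hence $\mathbf M$ has positive principal minors, and so does $\mathbf M^{-1}$.

**Theorem 2.** *Let arrivals be Poisson with i.i.d. sessions. Suppose that all caps are finite, $d<\infty$, all moments of $Y$ are finite, and $\boldsymbol\Gamma$ is positive definite. Then the SRBM with drift $-\mathbf M^{-1}\theta$, covariance $\mathbf M^{-1}\boldsymbol\Gamma\mathbf M^{-T}$ and reflection matrix $\mathbf M^{-1}$ has a unique stationary law. Let $(W_j)_{j\in\mathcal B}$ have this law, and put $W_j=0$ for $j\notin\mathcal B$.*

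*Consider a session arriving to system $\varepsilon$ in steady state. Let $\Delta_{c,j}$ be the time its call $c$ spends at stage $j$, and let $\Delta$ be its total time in the system. As $\varepsilon\to0$, jointly over all its calls and stages,*

$$\varepsilon\Delta_{c,j}\Rightarrow W_j,\qquad \varepsilon\Delta\Rightarrow D\,|W|,\tag{7}$$

*with $W$ independent of the session. If $\mathcal B=\{j\}$, then $W_j$ is exponential with mean*

$$\frac{\lambda\,\mathbb E[V_j^2]}{2\theta_j(1+\nu_j)}.\tag{8}$$

The proof is in Appendix B. The moment assumption allows the exponential and log-normal lengths considered in [1]. The covariance assumption is automatic with one bottleneck. It excludes, for example, two bottlenecks whose works are exactly proportional.

### E. Removing the Batch Cap

Now consider the three-stage pipeline with $N_{\rm bat}=\infty$. The term $\omega/N_j$ in (1) is then zero.

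**Theorem 3.** *(a) Let the stream be stationary and ergodic, with finite mean size and finite mean number of output tokens per session. If $\rho_1+\rho_2+\rho_3\le1$, then the uncapped system is rate stable.*

*(b) Let $\rho\in(0,1)^3$ satisfy $\rho_1+\rho_2+\rho_3>1$. Let $k_{\rm p}=1$ and $\omega>0$, and let calls that finish together release their successors in FCFS order. Then there are stage speeds and a Poisson stream of bounded chain sessions, with loads $\rho$, for which the uncapped system is not rate stable. In that system, the number of sessions present tends to infinity almost surely.*

The proof is in Appendix C. In (b), prefill is charged for new tokens only, while transfer and decode costs are proportional to the whole context. The sessions gather into a growing convoy that uses essentially one stage at a time.

## V. Insights

### A. Stage-Wise Sizing Is Exact for Throughput

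With a finite cap, the largest sustainable session rate is $1/\max_j\mathbb E[V_j]$. The shape of the workflow, the tool delays and the dependence between calls do not affect it. Thus the stage-wise stability test of [1] remains valid for agents, provided that work is totalled over sessions.

### B. The Agentic Correction to the SLO Tax

With one bottleneck, (8) gives the following approximation, which is asymptotically exact for $\tau$ of order $1/(1-\rho_j)$:

$$\Pr(\Delta_{c,j}>\tau)\approx\exp\Big(-\frac{2(1-\rho_j)(1+\nu_j)\,\tau}{\lambda\,\mathbb E[V_j^2]}\Big).$$

For $j=1$, this is the tail of the time to first token. For one-call sessions it reduces to the heavy-traffic form of the approximation in [1]. Compared with treating the same calls as independent Poisson requests, the spare capacity needed for a given quantile is multiplied by

$$\frac{\mathbb E\big[(\sum_cs_{c,j})^2\big]}{(1+\nu_j)\,\mathbb E\big[\sum_cs_{c,j}^2\big]}.$$

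This factor is $2n/(n+1)<2$ for a chain of $n$ equal calls, and it is $n$ for $n$ equal parallel calls.

### C. Latency Does Not Average Out Over Turns

By (7), all calls of a session see the same congestion in the limit. The latency quantiles of a session of height $n$ are therefore $n$ times those of one call. An end-to-end latency budget gains nothing from averaging over turns.

### D. The Batch Cap Is a Stabilizer

Raising $N_{\rm bat}$ lowers the decode load in (1). However, take all three loads slightly above $1/3$ in Theorem 3(b). The uncapped system is unstable, while any sufficiently large finite cap sustains almost three times the same traffic.

Large finite caps pay for this effect in congestion. The capped and uncapped systems agree until more than $N_{\rm bat}$ sessions have arrived. For this workload, the mean cycle length therefore diverges as $N_{\rm bat}\to\infty$, and the stationary probability of an empty system tends to zero. From at most $K$ sessions, the system empties within a fixed time with probability bounded below uniformly in the cap. Hence the stationary number of sessions tends to infinity in probability as the cap grows.

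## VI. Conclusion

For disaggregated serving with congestion-independent work, a finite batch cap makes FCFS throughput-optimal under arbitrary agentic feedback. The same maximum principle gives the steady-state latency law in heavy traffic for bounded-depth Poisson sessions under the assumptions of Theorem 2. Without the cap, the worst-case capacity is set by the sum of the three loads. We have not proved tightness of latency for unbounded depth, and we have not treated cache eviction or caps measured in memory instead of calls.

## References

[1] S. Liu, X. Yu, Z. Gao, and J. Zhang, "SARA: SLO-aware resource allocation for disaggregated agentic LLM services," arXiv:2609.26763, 2026.

[2] Y. Zhong *et al.*, "DistServe: Disaggregating prefill and decoding for goodput-optimized large language model serving," in *Proc. OSDI*, 2024.

[3] P. Patel *et al.*, "Splitwise: Efficient generative LLM inference using phase splitting," in *Proc. ISCA*, 2024.

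[4] G.-I. Yu *et al.*, "Orca: A distributed serving system for Transformer-based generative models," in *Proc. OSDI*, 2022.

[5] A. Pandey, D. Cheng, S. Sharma, and A. Gumaste, "Analytical modeling and optimal GPU provisioning for disaggregated LLM inference," arXiv:2611.28760, 2026.

[6] C. Nie, N. Si, and Z. Zhou, "A queueing-theoretic framework for stability analysis of LLM inference with KV cache memory constraints," arXiv:2605.04595, 2026.

[7] J. G. Dai, T. Deng, Y. Li, and T. Peng, "Throughput-optimal scheduling algorithms for LLM inference and AI agents," arXiv:2504.07347.

[8] C. Lu, B. Zhou, Y. Lin, and D. Ustiugov, "When cache pressure becomes a trap: Metastability in agent serving," arXiv:2611.02543, 2026.

[9] S. H. Lu and P. R. Kumar, "Distributed scheduling based on due dates and buffer priorities," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[10] A. N. Rybko and A. L. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Probl. Inf. Transm.*, vol. 28, 1992.

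[11] M. Bramson, "Instability of FIFO queueing networks," *Ann. Appl. Probab.*, vol. 4, 1994.

[12] T. I. Seidman, "'First come, first served' can be unstable!" *IEEE Trans. Autom. Control*, vol. 39, 1994.

[13] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, 1995.

[14] M. Bramson, "Convergence to equilibria for fluid models of FIFO queueing networks," *Queueing Syst.*, vol. 22, 1996.

[15] H. Chen and H. Zhang, "Stability of multiclass queueing networks under FIFO service discipline," *Math. Oper. Res.*, vol. 22, 1997.

[16] G. I. Winograd and P. R. Kumar, "The FCFS service discipline: Stable network topologies, bounds on traffic burstiness and delay, and control by regulators," *Math. Comput. Modelling*, vol. 23, 1996.

[17] M. I. Reiman, "A multiclass feedback queue in heavy traffic," *Adv. Appl. Probab.*, vol. 20, 1988.

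[18] W. P. Peterson, "A heavy traffic limit theorem for networks of queues with multiple customer types," *Math. Oper. Res.*, vol. 16, 1991.

[19] M. Bramson, "State space collapse with application to heavy traffic limits for multiclass queueing networks," *Queueing Syst.*, vol. 30, 1998.

[20] R. J. Williams, "Diffusion approximations for open multiclass queueing networks: Sufficient conditions involving state space collapse," *Queueing Syst.*, vol. 30, 1998.

[21] H. Chen and H. Zhang, "Diffusion approximations for some multiclass queueing networks with FIFO service disciplines," *Math. Oper. Res.*, vol. 25, 2000.

[22] J. G. Dai and Y. Wang, "Nonexistence of Brownian models for certain multiclass queueing networks," *Queueing Syst.*, vol. 13, 1993.

[23] D. Gamarnik and A. Zeevi, "Validity of heavy traffic steady-state approximations in generalized Jackson networks," *Ann. Appl. Probab.*, vol. 16, 2006.

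[24] L. M. Taylor and R. J. Williams, "Existence and uniqueness of semimartingale reflecting Brownian motions in an orthant," *Probab. Theory Related Fields*, vol. 96, 1993.

[25] R. J. Williams, "An invariance principle for semimartingale reflecting Brownian motions in an orthant," *Queueing Syst.*, vol. 30, 1998.

[26] P. Dupuis and R. J. Williams, "Lyapunov functions for semimartingale reflecting Brownian motions," *Ann. Probab.*, vol. 22, 1994.

[27] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[28] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

## Appendix A: Proof of Lemma 1

The family $\mathcal F$ consists of the following functions of a session, for all $n$, $j$ and integers $h\ge1$:

- $1$, $Y$, $Y\mathbf 1\{Y>h\}$ and $V_j$;
- the depth-$n$ work at stage $j$;
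- the number of calls with work below $1/h$ at some stage;
- the total cost of the tokens that cost more than $h$.

Fix a compact window of rescaled time, enlarged as needed. The age $G$ grows at rate at most one. So by (R2), every session active in the window arrived in a fixed compact interval. Below, $\delta_h$ denotes constants that tend to zero as $h\to\infty$.

**Individual calls are negligible.** By (R1), the active sessions of size above $h$ have total size at most $(\delta_h+o(1))r$. Hence their largest size is $o(r)$. At a batching stage, (1) then gives $L_{\rm o}(c)=o(r)$. The unscaled time that $c$ spends in the batch is at most

$$L_{\rm o}(c)(\omega+N_jh)+(\delta_h+o(1))r,$$

and so is also $o(r)$. Thus some $b\to0$ bounds, after rescaling, every tool delay, every time from admission to departure, and the total work of the calls in service at any instant.

**Each stage is nearly a single FCFS server.** Suppose that a call reaches stage $j$ at time $t$. From $t+b$ until its admission, the stage works at unit rate on calls ahead of it. At its admission, all earlier calls have been admitted, so at most $b$ of their work remains. Its departure time therefore lies in

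$$[\,t+Q_j(t-)-b,\ t+Q_j(t)+2b\,].\tag{9}$$

If the stage works below unit rate at time $t$, then no call was waiting either at $t$ or at the start of the current iteration. In that case,

$$\inf_{[t-b,t]}Q_j\le b.\tag{10}$$

**Equicontinuity.** Take a subinterval of length $\ell$. Any call that reaches a stage during it belongs to a session that arrived, or had a call leave a stage, during that interval or the preceding time $b$.

The calls leaving stage $j$ in this period have total stage-$j$ work at most $\ell+2b$. Separating the calls with unscaled work below $1/h$, we see that at most $(\lambda\ell+Jh\ell+\delta_h+o(1))r$ sessions are involved. Their rescaled work is at most

$$h'(\lambda\ell+Jh\ell+\delta_h)+\delta_{h'}+o(1)$$

for every $h'$. Choosing $h'$, then $h$, then $\ell$ makes this arbitrarily small, uniformly over the subinterval.

Hence the $A_j$ are asymptotically equicontinuous. The cumulative work removed is $1$-Lipschitz, and $Q_j(0)$ is bounded. The Arzelà–Ascoli argument gives continuous subsequential limits of $A_j$ and $Q_j$.

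**Identification.** The measure $d\varphi_j-dA_j$ is the limit of the unused capacity of stage $j$. So (10) gives (i).

By (9), a call that reaches stage $j$ at $t$ leaves at $\varphi_j(t)+o(1)$. A call of depth $n\ge1$ has a predecessor of depth $n-1$ and none deeper. Since $\Phi\ge{\rm id}$ and the $\varphi_j$ are continuous, induction on $n$ and $j$ gives (ii).

Finally, (R1) and (ii) give the depth-$n$ term of (iii). The rescaled work at depths above $n_0$ is asymptotically at most a constant times $\sum_{n>n_0}\rho_{n,j}$, so the terms can be summed. ∎

## Appendix B: Proof of Theorem 2

Vectors are indexed by $\mathcal B$. In this notation, (2) reads $Z\to\mathbf Mq$.

**Step 1: a Lyapunov function.** We construct $\pi_j>0$ and $\kappa\in(0,1)$ such that $\Psi(z)=\max_jz_j/\pi_j$ satisfies, for $z=\mathbf Mq$ with $q\ge0$,

$$\Psi(z)\ge|q|,\qquad q_j=0\ \Longrightarrow\ z_j/\pi_j\le(1-\kappa)\Psi(z).\tag{11}$$

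Put $\pi_j=(1+\nu_j)/(1+\eta_j)$. Take $\eta_j=0$ for the last bottleneck. Choose the other $\eta_j\in(0,1/d)$ successively, so that

$$(1+\eta_i)(1-\eta_jd)>1+\eta_j$$

whenever $i$ immediately precedes $j$ in $\mathcal B$. Normalize $|q|=1$ and write $U_j=\sum_{l\le j}q_l$. Then

$$\frac{z_j}{\pi_j}=(1+\eta_j)\Big(1-\frac{1-U_j}{1+\nu_j}\Big).$$

The last bottleneck gives $\Psi(z)\ge1$. Suppose that $j$ attains the maximum and $q_j=0$. Since $1+\nu_j\le d$, we get $1-U_j\le\eta_jd<1$. So $j$ has a predecessor $i$ in $\mathcal B$, and $U_i=U_j$. But then $z_i/\pi_i>1+\eta_j\ge z_j/\pi_j$, a contradiction. Compactness now gives $\kappa$.

Let $a=\min_j\theta_j/\pi_j$. For a path $w$ as in (P2), the vector $z=\mathbf Mw$ satisfies $z(t)=z(0)-\theta t+I(t)$. By (11), while $\Psi(z)>0$, each maximizing $j$ has $I_j$ locally constant. So $\Psi(z)$ decreases at rate at least $a$ while positive. By (P2), the stationary law exists and is unique.

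**Step 2: tightness.** Almost surely, (R1) holds for every sequence whose centres lie within $r^3$ of the origin. Indeed, by Rosenthal's inequality, the sum of $f\in\mathcal F$ over an interval of length $\ell$ deviates from its mean by more than $\ell^{2/3}$ with probability $O(\ell^{-p})$, for every $p$. The Borel–Cantelli lemma then applies to the integer intervals of length $\ell$ within distance $\ell^4$ of the origin.

Let $X_j(0)=0$, and let $X_j(t)-X_j(s)$ be the total stage-$j$ work of the sessions arriving in $(s,t]$, minus $t-s$. Define

$$R(t)=K/\varepsilon+a\varepsilon|t|,\qquad \Xi(t)=\max\{\Psi(Z(t)),\,G(t)/(2d)\},\qquad \delta=\kappa\min_j\pi_j/8.$$

Let $E$ be the event that $|X_j(s)+\theta_j\varepsilon s|\le\delta R(s)$ for all $s\le0$ and $j\in\mathcal B$. Kolmogorov's inequality on the ranges $|s|\le2^kK/(a\varepsilon^2)$, $k\ge0$, gives $\Pr(E^c)=O(1/K)$ uniformly in $\varepsilon$.

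We claim that, almost surely, for all small $\varepsilon$, the event $E$ implies

$$\Xi(t)<R(t)\quad\text{for all }t\le0,\text{ in every run started empty.}\tag{12}$$

Otherwise, take violating runs along a sequence $\varepsilon\to0$, and let $t_\varepsilon$ be the first violation. Any centres $s\le t_\varepsilon$ with units $R(s)$ give a regular sequence. Here (R1) follows from $R(s)^2\ge aK|s|$, and (R2) follows from $R(s-LR(s))=(1+a\varepsilon L)R(s)$.

First centre at $t_\varepsilon$. By (2) and (11), $G/(2d)$ is asymptotically at most $\Psi(Z)/2$. So, along a subsequence, some $j$ satisfies

$$Z_j(t_\varepsilon)\ge(1-o(1))\pi_jR(t_\varepsilon).\tag{13}$$

Let $s_\varepsilon$ be the supremum of the times up to $t_\varepsilon$ at which stage $j$ works below unit rate, counting the start of the run. Centre there. The limit has $\Psi(\mathbf Mq)\le1$, and it has $q_j=0$ by Lemma 1(i). So (11) gives $Z_j(s_\varepsilon)\le(1-\kappa+o(1))\pi_jR(s_\varepsilon)$. On $E$, for small $\varepsilon$,

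$$\begin{aligned}Z_j(t_\varepsilon)&=Z_j(s_\varepsilon)+X_j(t_\varepsilon)-X_j(s_\varepsilon)\\&\le(1-\kappa/2)\pi_jR(s_\varepsilon)-\theta_j\varepsilon(t_\varepsilon-s_\varepsilon)\le(1-\kappa/2)\pi_jR(t_\varepsilon).\end{aligned}$$

This contradicts (13) and proves (12).

By Theorem 1(c), we can start run $\varepsilon$ so early that its law on $[-\varepsilon^{-3},\infty)$ is within $\varepsilon$ of the stationary law in total variation. Letting $K$ grow in (12) shows that the stationary vectors $\varepsilon Z(0)$ are tight.

**Step 3: state space collapse.** Fix $L$. When (12) holds, Proposition 1 applies to any centres in $[-L/\varepsilon^2,0]$, with units of order $1/\varepsilon$. Centring at a time where an error is nearly largest shows that, uniformly on this interval and in probability:

- $\varepsilon(Z-\mathbf MQ)\to0$;
- $\varepsilon Q_j\to0$ for $j\notin\mathcal B$;
- $\varepsilon Q_j\to0$ over the times at which stage $j$ works below unit rate.

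In steady state, the same holds on $[0,L/\varepsilon^2]$.

**Step 4: the limit.** Let $I_j$ be the capacity unused by stage $j$ since time zero. In steady state, put

$$W^\varepsilon(t)=\varepsilon\mathbf M^{-1}Z(t/\varepsilon^2)=W^\varepsilon(0)+\varepsilon\mathbf M^{-1}X(t/\varepsilon^2)+\varepsilon\mathbf M^{-1}I(t/\varepsilon^2).$$

The process $\varepsilon X(\cdot/\varepsilon^2)$ converges to a Brownian motion with drift $-\theta$ and covariance $\boldsymbol\Gamma$. Its future increments are independent of the past of $(W^\varepsilon,X,I)$. This independence passes to weak limits and gives the martingale property.

By Steps 2 and 3 and (P1), every subsequence has a further subsequence along which $W^\varepsilon$ converges to a stationary version of the SRBM. By Step 1, $\varepsilon Q(0)\Rightarrow W$.

Since arrivals are Poisson, a tagged session may be added independently at time zero. This changes neither the past nor (R1). Lemma 1(ii) and Proposition 1, centred at zero, give $\varepsilon(\Delta_{c,j}-Q_j(0))\to0$ and $\varepsilon(\Delta-D|Q(0)|)\to0$ in probability. This proves (7).

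If $\mathcal B=\{j\}$, then $(1+\nu_j)W_j$ has the stationary law of a one-dimensional reflected Brownian motion with drift $-\theta_j$ and variance $\lambda\mathbb E[V_j^2]$. This gives (8). ∎

## Appendix C: Proof of Theorem 3

### A. Sufficiency

Fix $K\ge k_{\rm p}$. Whenever more than $4K$ sessions are present, either $K$ tool delays are running or some stage holds $K$ calls. The first case occupies time $O(t/K)$ in $[0,t]$. If prefill or the link holds $K$ calls, it works at unit rate.

A call is present at decode during at most $L_{\rm o}+1$ iterations. So, by time $t$, decode holds $K$ calls during only $O(t/K)$ iterations, and each of these loses capacity $\omega$.

Let $s$ be the supremum of the times up to $t$ with at most $4K$ sessions present. The largest session size up to time $t$ is $o(t)$, so $|Z(s)|=o(t)$. Therefore

$$|Z(t)|\le(\rho_1+\rho_2+\rho_3-1)(t-s)+O(t/K)+o(t).$$

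Letting $K\to\infty$ proves (a).

### B. The Unstable Workload

The symbols introduced from here on are local to this appendix. Fix $1<\sigma<\rho_1+\rho_2+\rho_3$ and put $\xi=(1-1/\sigma)/2$. Choose integers $m$, $A$, $L$ and $u_*$ in this order, each sufficiently large, and put $F=A^2$. Constants in $O(\cdot)$ depend only on $\rho$, $\sigma$ and $m$.

Sessions arrive at rate one and have no tool delays. Each has a type $a$, uniform on $\{1,\dots,A\}$, and is the following chain:

1. $a$ *opening* calls, with one output token each;
2. one *planning* call, with $2F$ output tokens;
3. $m$ *long* calls, with one output token each, except that the last has $F$.

Each call adds one input token to the context, except the first long call. This *reading* call adds $L$ tokens. Prefill time is proportional to the tokens added. Transfer time and token cost are proportional to the context. The three constants are chosen to give the loads $\rho$.

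As $L\to\infty$, the reading prefill tends to $\rho_1$, each long transfer tends to $\rho_2/m$, and each long token cost tends to $\rho_3/(F+m-1)$. All other work, which we call *light*, tends to zero. We may therefore assume the following for every session.

- The total work is at most $3$, and the light work is at most $A^{-3}$.
- The reading prefill takes at least $\rho_1/2$, and the last call has decode work at least $\rho_3/2$.
- A long transfer takes at most $1/m$, and a long token costs at most $1/F$.
- The reading prefill, the transfers of long calls $2,\dots,m-1$, and the decode work of the last call sum to at least $\sigma$.

A call is *ahead of* another if it joins the prefill queue first. Prefill and the link preserve order, and decode has no cap. Hence:

**(O)** If a call is ahead of another and has no more output tokens, then it finishes no later, and its successor is ahead of the other's successor.

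A session *starts planning* when its planning call leaves the link. It *starts reading* when the prefill of its reading call begins. Between these instants it is *armed*. Call a time $u$ *loaded* if at least $\xi u$ sessions are armed and at most $2(m+1)u/A$ of the sessions present have started reading.

**A first loaded time.** With positive probability, $u_*$ sessions of type $1$ arrive before the first prefill ends, and no others arrive until all of them have started planning. All their opening calls are ahead of all their planning calls. By (O), all planning calls are ahead of all reading calls.

The last session is thus delayed only by light work and two overheads, and it starts planning within time $u_*/A^3+2\omega$. By then, $O(u_*/A^3)$ sessions have started reading. Shift the clock so that this instant is time $u_*$. It is loaded.

**Regular arrivals.** Independently, and with positive probability for large $u_*$, the number of arrivals of each type in $[s,t]$ is within $t/A^3$ of $(t-s)/A$, for all $u_*\le s\le t$. We work on this event and take $u_*\ge\omega A^3$. At most $2t$ sessions arrive by time $t$. An iteration that starts by time $t$ with $y$ long calls therefore lasts at most

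$$y/F+3t/(AF).\tag{14}$$

We also need the following count.

**(N)** If each session leaves the link at most $k$ times in $(s,t]$, where $s\ge u_*$, then at most $2kt/A$ sessions start planning in $(s,t]$.

To see this, consider the sessions that arrive by $t$ and have not started planning by $s$. Let $n\in\{0,\dots,A\}$ be the number of calls of such a session that have left the link by $s$. By (O), $n$ is nonincreasing in the arrival time. So the values of $n$ correspond to disjoint arrival intervals, of total length at most $t$. In each interval, only the at most $k$ types with $n<a+1\le n+k$ can start planning. The count is at most $kt/A+k(A+1)t/A^3\le2kt/A$.

### C. The Growing Cycle

Let $u\ge u_*$ be loaded. We construct a loaded time $u'\ge(1+\xi/2)u$.

**Step 1: the convoy forms.** Let $u_1\ge u$ be the first time by which all sessions that started planning by $u$ have finished planning. Define $u_2$ from $u_1$ in the same way. Decode is busy throughout $[u,u_2)$ and completes at most $4F+2$ iterations.

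At most $2x/\rho_1+1$ sessions start reading in $[u,u+x]$. Let the successive iterations end at times $u+x_i$, and put $x_0=0$. By (14),

$$x_{i+1}-x_i=O(x_i+u/A)/F.$$

Iterating gives $u_2-u=O(u/A)$. Only $O(u/A)$ sessions start reading in this time. So at $u_2$ the prefill queue holds

$$M\ge\xi u-O(u/A)\ge\xi u/2$$

waiting reading calls, and at least one of them has waited throughout $[u_1,u_2]$. Call these $M$ sessions the *convoy*, and the last of them the *tail*. Call a session *old* if it has finished planning by $u_2$.

**Step 2: the convoy uses the stages in turn.** Let $v$ and $v'$ be the times at which long calls $m-1$ and $m$ of the tail leave the link. Let $u'$ be the time at which the tail finishes. By (O), the $k$-th long call of an old session is not behind that of the tail. So all old sessions finish by $u'$.

The second long call of a convoy session is released after $u_2$, so it is behind the tail's reading call. By (O), its $k$-th long call is behind the tail's $(k-1)$-th, for $2\le k\le m$. The convoy therefore completes all its reading prefills before any transfer of its long calls $2,\dots,m-1$. It completes all these transfers by $v$, and decodes its last calls only after $v$. Hence

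$$u'-u_2\ge\sigma M,\qquad u'-v\ge\rho_3M/2>4u/m.\tag{15}$$

**Step 3: few sessions escape.** For any session, list its calls that leave the link after $u_1$. The second is released after $u_1$, so it is behind a call that waits until $u_2$. The third is therefore released after $u_2$, and is behind the tail's reading call. By (O), the $(m+2)$-th is behind the tail's last call.

Each session thus leaves the link at most $m+1$ times in $(u_1,v']$. By (N), at most $2(m+1)u'/A$ sessions start planning in that interval. Call them *early*.

A session that starts planning after $v'$ needs $2F$ iterations, while the tail needs only $F$. It is therefore still planning at $u'$. Sessions that started planning by $u_1$ are old and have left. So, among the sessions present at $u'$, only early ones can have started reading. This is the second condition for $u'$ to be loaded.

**Step 4: a larger convoy is armed.** During $[u_2,u')$, the tail is always at a busy stage, and it is at decode for at most $2m+F$ iterations. Only old and early sessions receive service that is not light. Hence $u'-u_2\le6u_2+O(u'/A)$, and so $u'\le8u$.

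During $[v,u']$, old sessions need prefill and the link only for their last calls. These two stages therefore perform total work at most $2u_2/m+O(u/A)$. By (14), every iteration lasts $O(u/F)$.

A session that has not started planning is either at one of these two stages or at decode, where its opening calls stay for at most $2A$ iterations in total. It thus spends at most $2u_2/m+O(u/A)\le3u/m$ of the interval $[v,u']$ before it starts planning. By (15), every session that arrives by $u'-4u/m$ has started planning by $u'$.

Among these sessions, those that arrive after $u_1$ and are not early are armed at $u'$. They number at least $u'-u-5u/m$. By (15),

$$(1-\xi)u'\ge(1-\xi)(1+\sigma\xi)u-O(u/A)=\Big(1+\frac{\xi(\sigma-1)}2\Big)u-O(u/A)\ge u+\frac{5u}m.$$

So at least $\xi u'$ sessions are armed, and $u'$ is loaded.

**Conclusion.** With positive probability, loaded times recur forever and the system never empties. At a loaded time, $Z_1(u)\ge\xi\rho_1u/2$, so the system is not rate stable.

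Each busy period has the same positive probability of never ending. Almost surely, one of them never ends. Finally, session sizes are bounded, so from any state with at most $K$ sessions the system empties within a fixed time with probability bounded below. By the conditional Borel–Cantelli lemma, such states almost surely do not occur at arbitrarily large times. The number of sessions therefore tends to infinity. ∎
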